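\documentclass[aps,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\bx}{\mathbf x}
\newcommand{\bt}{\mathbf t}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\sm}{\setminus}
\newcommand{\eps}{\varepsilon}
\newcommand{\OFF}{\mathrm{OFF}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Multi-stage stochastic optimization by repeated two-stage solutions:\\ the worst case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A multi-stage stochastic problem can be attacked by solving, at every stage, the two-stage problem in which the whole future is disclosed at once. Altarelli, Braunstein, Ramezanpour and Zecchina used this heuristic to extend their message passing algorithm to $K$ stages. We study its worst case on their two problems, assuming that every two-stage problem is solved exactly. For independent sets whose vertices are independently active with probability $p$, the worst ratio to the multi-stage optimum is exactly $(2-p)^{-(K-2)}$. An exact $d$-stage solver only changes the exponent to $K-d$. For unweighted bipartite matching with arbitrarily many independent stages, and ties broken in favor of larger matchings, the worst ratio to the offline optimum is exactly $3/5$. The examples approaching $3/5$ have correlations within a stage. When all vertices are independent, the worst ratio lies between $0.6$ and $0.629$. It is therefore below the value $1-1/e$ that can be reached without knowing the distribution.
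\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many decisions have to be taken in several rounds, with new data arriving between one round and the next. The best strategy is then given by a long alternation of optimizations and averages, which is hard to evaluate. For bipartite matching, approximating its value within a certain constant factor is PSPACE-hard \cite{PPSW}, even without weights \cite{BDPSW}. Two-stage problems are more accessible, and it is natural to use a two-stage solver as a building block.

In Refs.~\cite{ABRZ,ABRZprl}, Altarelli, Braunstein, Ramezanpour and Zecchina derived such a solver from the cavity method and applied it to independent sets and to matchings. Their equations for $K$ stages involve nested messages and soon become impractical. They therefore proposed to merge all future stages into one, solve the resulting two-stage problem, and start again at the next stage. On random ten-stage independent set instances this did better than the greedy algorithm that replaces the unknown parameters by their means. They noted that the errors accumulate with $K$, without giving a bound.

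This scheme has two sources of error. One is the approximate solution of each two-stage problem, which can be reduced by better message passing. The other is the merging of stages, which remains however good the solver is. The second error sets a limit on how far the scheme can be improved, and it is the subject of this work.

The same rule is known as hindsight optimization \cite{CGC} and as the anticipatory algorithm. Mercier and Van Hentenryck \cite{MVH} bound its loss by an instance-dependent quantity. For unweighted matching with one arrival per stage it coincides with the Bayes selector of Vera and Banerjee \cite{VB}, run with exact probabilities. They prove regret bounds for a fixed set of arrival types, and in their Section 5.2 they leave open its approximation guarantee for online stochastic matching. We know of no published constant for this rule above the value $1/2$ shared by all maximal matchings. More is known about other algorithms. \textsc{Ranking} obtains $1-1/e\simeq0.632$ of the offline optimum with no knowledge of the distribution \cite{KVV,DJK}. With known distributions one can obtain $0.666$ for independent arrivals \cite{TWW}, and the optimal ratio $1-e^{1-e}$ if they are also identically distributed \cite{DFM}.

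We find that the two problems of Ref.~\cite{ABRZ} behave very differently.

For independent sets with activation probability $p$, each stage beyond the second costs a factor $2-p$ in the worst case, and no more (Theorems~\ref{th:general} and \ref{th:is}). For the values $K=10$ and $p=1/2$ used in Ref.~\cite{ABRZ}, there are unweighted graphs on which the heuristic obtains less than $4\%$ of the optimum, while the greedy algorithm always obtains at least $50\%$. Each further level of nesting in the solver recovers just one factor $2-p$.

For unweighted matching with independent stages the errors do not accumulate beyond a constant. If ties are broken in favor of larger matchings, the heuristic always obtains $3/5$ of the offline optimum, and this constant is best possible (Theorems~\ref{th:lower} and \ref{th:upper}). With a single independent vertex per stage, there are instances where it obtains at most $0.629$ of the offline optimum and so loses to \textsc{Ranking}. There are also such instances where it obtains only about $2/3$ of the multi-stage optimum (Theorem~\ref{th:bern}).

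Section~\ref{sec:def} fixes the notation. Section~\ref{sec:general} proves a bound valid for all packing constraints, and Section~\ref{sec:is} shows that independent sets attain it. Section~\ref{sec:matching}, which contains the main arguments, treats the matching problem.

\section{Problem definition}\label{sec:def}

At stage $l=1,\dots,K$ the parameters $\bt_l$ are revealed and the variables $\bx_l$ are then fixed for good. The vectors $\bt_1,\dots,\bt_K$ are independent, with known laws. We maximize a nonnegative gain $\mathcal G(\bx,\bt)$, the weight of an independent set or the size of a matching. The energies of Ref.~\cite{ABRZ} are decreasing affine functions of these gains and lead to the same decisions. The two benchmarks are the offline optimum and the multi-stage optimum,
\begin{equation}
\OFF=\E_{\bt}\max_{\bx}\mathcal G\;\ge\;
\OPT=\E_{\bt_1}\max_{\bx_1}\cdots\E_{\bt_K}\max_{\bx_K}\mathcal G .
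\end{equation}
Given the past and $\bt_l$, the heuristic of Ref.~\cite{ABRZ} (Section IV\,C there) chooses
\begin{equation}\label{heur}
\bx_l\in\argmax_{\bx_l}\ \E_{\bt_{l+1},\dots,\bt_K}\ \max_{\bx_{l+1},\dots,\bx_K}\mathcal G(\bx,\bt).
\end{equation}

We also allow stronger solvers. Let $\mathcal R_j$ be the relaxed problem in which $\bt_j,\dots,\bt_K$ are all disclosed at the start of stage $j$. Its value is nonincreasing in $j$, from $\OFF$ at $j=1$ to $\OPT$ at $j=K$. For $2\le d\le K$, the \emph{heuristic of depth $d$} plays at stage $l$ a move that is optimal, from the current state, for $\mathcal R_{\min(l+d-1,K)}$. This requires solving a problem with at most $d$ stages. We write $H_d$ for its expected gain. Rule (\ref{heur}) is the case $d=2$, and we put $H=H_2$.

\section{General approach: postponing the disclosure}\label{sec:general}

Consider items $i$ with weights $w_i\ge0$, partitioned into $K$ stages. Item $i$ is active with probability $p_i$, independently of the others, and this is revealed at its stage. It can be selected only at that stage, and only if it is active. The selected set must belong to a given family that is closed under taking subsets.

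\begin{theorem}\label{th:general}
If $p_i\ge p$ for all $i$, then $H_d\ge(2-p)^{-(K-d)}\,\OPT$, however ties are broken.
\end{theorem}

\begin{proof}
For $l\le j$, let $v_{l,j}$ be the expected total weight when the heuristic plays stages $1,\dots,l-1$ and the rest is played optimally in $\mathcal R_j$. We first show that
\begin{equation}\label{delay}
v_{l,j}\le(2-p)\,v_{l,j+1}\qquad(l\le j<K).
\end{equation}
Follow the strategy defining $v_{l,j}$ up to stage $j-1$ and condition on the history. Let $I(\bt_j,\bt_{>j})$ be an optimal completion. Let $\alpha$ be its expected weight in stage $j$, and $\beta$ its expected weight in the later stages.

Two continuations are available in $\mathcal R_{j+1}$. Selecting nothing at stage $j$ earns at least $\beta$. Alternatively, in the spirit of the sampling argument of Ref.~\cite{GPRS}, draw an independent copy $\bt'_{>j}$ and select those items of $I(\bt_j,\bt'_{>j})$ that turn out to be active. This earns at least $\alpha+p\beta$. The better continuation thus earns at least
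\[
\frac{(1-p)\beta+(\alpha+p\beta)}{2-p}=\frac{\alpha+\beta}{2-p}.
\]
The weight collected before stage $j$ is nonnegative, so (\ref{delay}) follows.

By the definition of the heuristic and by (\ref{delay}),
\[
v_{l,l+d-1}=v_{l+1,l+d-1}\le(2-p)\,v_{l+1,l+d}\qquad(l=1,\dots,K-d).
\]
This chain starts at $v_{1,d}\ge\OPT$ and ends at $v_{K-d+1,K}=H_d$.
\end{proof}

\section{The multi-stage stochastic independent set problem}\label{sec:is}

The items are now the vertices of a graph, and the selected set must be independent. One might expect that the $K-d$ losses in the proof above cannot all occur on the same instance. We show that they can.

\subsection{Graphs attaining the bound}

\begin{theorem}\label{th:is}
Let $0<p<1$, $2\le d\le K$ and $\eps>0$. There is a $K$-stage independent set instance with all $w_i=1$ and all $p_i=p$ on which, however ties are broken,
\[
H_d\le\big[(2-p)^{-(K-d)}+\eps\big]\,\OPT .
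\]
\end{theorem}

The graph is built from mutually exclusive rows, a device known from lower bounds for online selection \cite{BIK}. We choose their sizes so that waiting always looks slightly better than committing to a row. We then add baits, which make a deeper solver give up each opportunity before it can see that it will need it.

\begin{proof}
Let $n$ be large. Put $n_K=N_K=n$ and, for $l=K-1,\dots,d-1$,
\begin{equation}\label{sizes}
n_l=\lfloor(1-p)N_{l+1}\rfloor-K,\qquad N_l=n_l+N_{l+1}.
\end{equation}
Then $n_l\ge1$ and $N_l=(2-p)^{K-l}n+O(1)$, with constants depending only on $K$ and $p$.

There are $m$ rows. Each has $n_l$ vertices in stage $l$, for $d-1\le l\le K$. Two row vertices are adjacent exactly when they lie in different rows. For $l=1,\dots,K-d+1$, stage $l$ also contains a clique $C_l$ on $m$ vertices, the bait. It is joined to all row vertices of stage $l+d-2$.

Fix $\eta<1/N_{d-1}$. Take $m$ so large that, with probability at least $1-\eta$, some row is entirely active and every bait has an active vertex. One strategy is to commit at stage $d-1$ to a row whose vertices in that stage are all active. Hence
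\begin{equation}\label{isopt}
\OPT\ge(1-\eta)(n_{d-1}+pN_d)=(2-p)^{K-d}n-O(1).
\end{equation}

Now let $l\le K-d+1$ and $j=l+d-1$. Suppose that the heuristic has so far selected one vertex from each of $C_1,\dots,C_{l-1}$ and nothing else, and that $C_l$ has an active vertex. All row vertices of stages before $j-1$ are then blocked. We compare the gains from stage $l$ onwards in $\mathcal R_j$.

Taking a vertex of $C_l$, and the best row from stage $j$ onwards, earns at least $1+(1-\eta)N_j>N_j$.

Consider instead a strategy that declines $C_l$, and condition on its history up to the end of stage $j-1$. If it has selected a row vertex, it is confined to that row. By (\ref{sizes}) its expected gain is then at most $n_{j-1}+pN_j+K\le N_j$. If it has not, its gain comes from row vertices of stages $s\ge j$ and from baits $C_{l'}$ with $l'>l$. Each such bait blocks the row vertices of its own stage $s=l'+d-2\ge j$. The row vertices of stage $s$ and the bait joined to them therefore contribute at most $n_s$ together, and the gain is again at most $N_j$.

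The heuristic thus takes the bait. It takes nothing else at stage $l$, because any row vertices of that stage are joined to $C_{l-d+2}$. By induction, with probability at least $1-\eta$ it takes all the baits, and these block every row vertex before stage $K$. Hence $H_d\le n+K+\eta N_{d-1}=n+O(1)$. Comparing with (\ref{isopt}) and letting $n$ grow proves the theorem.
\end{proof}

\subsection{Comparison with the greedy algorithm}

At each stage the greedy algorithm of Ref.~\cite{ABRZ} computes a best completion, counting each future vertex with weight $p_iw_i$. The total value of this plan cannot decrease in expectation from one stage to the next, since the old plan, with its inactive vertices dropped, is still available. Before the first stage, a maximum weight independent set of the whole graph is a plan of value at least $p\,\OFF$. Greedy therefore earns at least $p\,\OFF$ for every $K$.

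For $p=1/2$, Theorem~\ref{th:is} shows that rule (\ref{heur}) can be worse than greedy already at $K=4$, where its ratio is $4/9$. At $K=10$ its ratio is $(2/3)^8<0.04$.

\section{The multi-stage stochastic matching problem}\label{sec:matching}

We are given a bipartite graph with right side $R$ and left side $L_1\cup\dots\cup L_K$. At stage $l$ a random subset $A_l\subseteq L_l$ is present, and its vertices may be matched to free right vertices. The sets $A_l$ are independent, and each has an arbitrary law. We call the instance \emph{Bernoulli} if all left vertices are present independently of each other, as in Ref.~\cite{ABRZ}.

Let $\nu(X,S)$ be the size of a maximum matching between a set $X$ of left vertices and a set $S\subseteq R$. The function $\nu(X,\cdot)$ is the rank function of a matroid, whose independent sets are the sets that can be matched into $X$ \cite{LP}. Therefore
\begin{equation}
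f_l(S)=\E\,\nu(A_l\cup\dots\cup A_K,\,S),\qquad f_{K+1}=0,
\end{equation}
is monotone and submodular, and $\OFF=f_1(R)$. When the free set is $S$, rule (\ref{heur}) chooses a set $T\subseteq S$ that can be matched into $A_l$ and maximizes
\begin{equation}\label{rule}
|T|+f_{l+1}(S\sm T).
\end{equation}
Deleting a vertex lowers $f_{l+1}$ by at most one, so some maximizer has the largest possible size $\nu(A_l,S)$. \emph{We assume that such a maximizer is chosen.} This is automatic in Bernoulli instances whose probabilities after the first stage are all below one. The remaining ties are broken arbitrarily in all the statements below.

\subsection{A guarantee for any number of stages}

\begin{theorem}\label{th:lower}
For every unweighted matching instance with independent stages, $H\ge\frac35\,\OFF$.
\end{theorem}

A single match can lower the offline value of the remaining problem by two, so following $f_l$ alone gives only $1/2$. We use a potential that also measures how evenly the future demand can be spread over the free vertices. Write $y(Z)=\sum_{u\in Z}y_u$ and define
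\begin{gather}
\mathcal P_l(S)=\{y\in\mathbb R_+^S:\ y(Z)\le f_l(Z)\text{ for all }Z\subseteq S\}\subseteq[0,1]^S,\\
W_l(S)=\max_{y\in\mathcal P_l(S)}\sum_{u\in S}\varphi(y_u),\qquad\varphi(y)=2y-\tfrac12y^2 .
\end{gather}
The maximizer is Fujishige's lexicographically optimal base \cite{Fuj}. Balanced allocations of this kind have been used to design matching algorithms \cite{FNS,DFM}. Here they enter only the analysis. On $[0,1]$ we have
\begin{equation}\label{phi}
\varphi'\ge1,\qquad\tfrac32y\le\varphi(y)\le y+\tfrac12 .
\end{equation}

We need two results of Edmonds \cite{Edm} on the polytope defined in this way by a monotone submodular function $f$ with $f(\emptyset)=0$.
\begin{itemize}
\item[(P1)] Every point lies coordinatewise below a point of the polytope with $y(S)=f(S)$.
\item[(P2)] For $g\ge0$, the maximum of $g\cdot y$ equals $\int_0^\infty f(S_\theta)\,d\theta$, where $S_\theta=\{u\in S:g_u>\theta\}$. If $f$ is a matroid rank function, it is attained at the indicator of a basis.
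\end{itemize}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Fix $l$ and $S$. Let $y$ attain $W_{l+1}(S)$, and put $g_u=\varphi'(y_u)=2-y_u$. By (P1), $y(S)=f_{l+1}(S)$. Let $T$ be the choice of the heuristic, and let $T^*$ be a basis of $\nu(A_l,\cdot)$ on $S$ with maximum $g$-weight. Thus $|T^*|=|T|$. For $Z\subseteq S$ put $\pi(Z)=f_{l+1}(S)-f_{l+1}(S\sm Z)$.

\emph{Removing the stage.} By first-order optimality, $y$ maximizes $g\cdot y$ over $\mathcal P_{l+1}(S)$. Also $f_l\le f_{l+1}+\E\,\nu(A_l,\cdot)$. For any $y'\in\mathcal P_l(S)$, (P2) therefore gives
\[
g\cdot y'\le\int_0^\infty f_{l+1}(S_\theta)\,d\theta+\E\int_0^\infty\nu(A_l,S_\theta)\,d\theta=g\cdot y+\E\,g(T^*).
\]
By concavity, $\sum_u\varphi(y'_u)\le\sum_u\varphi(y_u)+g\cdot(y'-y)$. Hence
\begin{equation}\label{step1}
W_l(S)\le W_{l+1}(S)+\E\big[\,2|T|-y(T^*)\,\big].
\end{equation}

\emph{Removing the matched vertices.} The restriction of $y$ to $S\sm T$ lies in $\mathcal P_{l+1}(S\sm T)$. By (P1) its coordinates can be raised, within that polytope, by the total amount
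\[
f_{l+1}(S\sm T)-y(S\sm T)=y(T)-\pi(T).
\]
Using (\ref{phi}) we obtain
\begin{equation}\label{step2}
W_{l+1}(S\sm T)\ge W_{l+1}(S)-\sum_{u\in T}\varphi(y_u)+y(T)-\pi(T)\ge W_{l+1}(S)-\tfrac12|T|-\pi(T).
\end{equation}

\emph{Using the rule.} Since $T$ maximizes (\ref{rule}) and $|T|=|T^*|$,
\begin{equation}\label{step3}
\pi(T)\le\pi(T^*)\le y(S)-y(S\sm T^*)=y(T^*).
\end{equation}

Combining (\ref{step1})--(\ref{step3}) gives
\[
W_l(S)\le\E\big[\,W_{l+1}(S\sm T)+\tfrac52|T|\,\big].
\]
The free set at the start of stage $l$ is independent of $A_l$, so we may apply this inequality along the run and sum over $l$. Since $W_{K+1}=0$, we get $\frac52H\ge W_1(R)$. Finally, $W_1(R)\ge\frac32f_1(R)$ by (P1) and (\ref{phi}).
\end{proof}

The proof tolerates an inexact solver. If at stage $l$ it returns a set of maximum size that misses the maximum of (\ref{rule}) by at most $\eta_l$, only (\ref{step3}) changes. The expected gain is then at least $\frac35\OFF-\frac25\sum_l\eta_l$.

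\subsection{Building bad instances from a seed}

We now show how to make the heuristic waste almost the whole right side of many copies of a given instance, which we call the seed.

The mechanism is as follows. A large pool of right vertices contains a few that will not be requested in the final stage, and nobody knows in advance which. Rule (\ref{heur}) assumes that later decisions will know. It therefore spends vertices that should have been kept for the next arrivals, expecting those arrivals to find the unrequested vertices of the pool. They almost always miss them, so the same few vertices cause the same mistake again and again.

Call $r\in S$ \emph{essential} for $(X,S)$ if every maximum matching between $X$ and $S$ covers it, and \emph{inessential} otherwise. With $X=A_{l+1}\cup\dots\cup A_K$ we have
\begin{equation}\label{price}
f_{l+1}(S)-f_{l+1}(S\sm\{r\})=\pr[\,r\text{ is essential for }(X,S)\,].
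\end{equation}
We use three standard facts, which follow from the matroid structure and the Dulmage--Mendelsohn decomposition \cite{LP}.
\begin{itemize}
\item[(E1)] An essential vertex stays essential when other right vertices are deleted. In particular, deleting $s$ essential vertices lowers $\nu$ by $s$.
\item[(E2)] If $\Lambda\subseteq S$ can be matched to vertices of $X$ that have no neighbor outside $\Lambda$, then all vertices of $\Lambda$ are essential.
\item[(E3)] Given a maximum matching, a left vertex that is unmatched, or matched to an essential vertex, has only essential neighbors.
\end{itemize}

A \emph{seed} is an instance with right side $U^0$ and independent present sets $B_1,\dots,B_k$, together with numbers $Y_j\in(0,1]$ such that
\[
\pr[\,u\text{ is inessential for }(B_{>j},U^0)\,]\le Y_j\qquad\text{for all }u\in U^0 .
\]
Here $B_{>j}=B_{j+1}\cup\dots\cup B_k$, and $B_{\ge j}$ is defined likewise. We put
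\begin{equation}
a_j=\E|B_j|,\quad e_j=\E\big[\nu(B_{\ge j},U^0)-\nu(B_{>j},U^0)\big],\quad
\Phi=\sum_je_j,\quad\Gamma=\sum_ja_jY_j .
\end{equation}
Thus $\Phi$ is the offline optimum of the seed. We require $\Phi>0$ and
\begin{equation}\label{cond}
c_j:=e_j-a_j(1-Y_j)\ge0\qquad\text{for all }j.
\end{equation}

\begin{lemma}\label{lem:seed}
For every seed and every $\eta>0$ there is an instance with independent stages on which
\[
\frac H{\OFF}\le\frac{\Phi+\Gamma}{2\Phi+\Gamma}+\eta .
\]
If the seed is Bernoulli, the instance can be taken to be Bernoulli with one left vertex per stage.
\end{lemma}

The rest of this subsection proves the lemma.

\subsubsection{The graph}

Let $\eps$ be the inverse of a large integer, and put $\delta=\eps^4$ and $M=1/\delta$. Let $m$ be a multiple of $M$. We fix $\eps$ small in terms of the seed and then let $m\to\infty$. The symbol $o(\cdot)$ refers to this limit. Constants in $O(\cdot)$ depend on the seed only, and not on $\eps$.

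For each $i=1,\dots,M$ take $m$ copies of the seed, all $Mm$ copies being independent. For $j=1,\dots,k$ and $i=1,\dots,M$, the right side contains the following disjoint sets:
\begin{itemize}
\item the union $U$ of the right sides of all the copies;
\item a block $P_{ji}$ of $\lceil(a_j+\delta)m\rceil$ vertices;
\item a pool $Q_j$ of $M\lceil(c_j+2\delta)m\rceil+2\eps Mm$ vertices.
\end{itemize}
The left side contains:
\begin{itemize}
\item the set $D_{ji}$ of stage-$j$ vertices of the $i$-th group of $m$ copies. We call them \emph{decoys}. They keep their law and their edges to $U$, and are also joined to all of $P_{ji}\cup Q_j$;
\item a set $F_{ji}$ of $\lceil(c_j+2\delta)m\rceil$ vertices, always present and joined to all of $P_{ji}\cup Q_j$;
\item a set $Z_j$ of $\lceil\eps^2|Q_j|\rceil+m$ vertices, always present and joined to all of $Q_j$;
\item one \emph{leaf} attached to each right vertex. The leaves are independent of each other and of the decoys. A leaf is absent with probability $1-\delta$ on $U$, with probability $(1-\delta/2)Y_j$ on $P_{ji}$, and with probability $\eps^2$ on $Q_j$.
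\end{itemize}
A right vertex whose leaf is absent is a \emph{hole}. The stages come in levels $j=1,\dots,k$, and level $j$ consists of
\[
Z_j,\ D_{j1},\ F_{j1},\ D_{j2},\ F_{j2},\ \dots,\ D_{jM},\ F_{jM}.
\]
The leaves come after level $k$. If the seed is Bernoulli, each of these stages may be split into single vertices. The argument below covers both versions.

\subsubsection{A reference matching}

In each copy of the seed, scan the present vertices in the order $B_k,\dots,B_1$, with a fixed order inside each stage. Keep a vertex if it can be matched into $U^0$ together with those already kept, and call it \emph{redundant} otherwise. For every $j$, the kept vertices of $B_{\ge j}$ are the left side of a maximum matching of $(B_{\ge j},U^0)$. The number of redundant vertices in $B_j$ depends only on $B_{\ge j}$ and has mean $a_j-e_j$.

Consider the numbers of present and of redundant decoys in each $D_{ji}$, and the numbers of holes in each $P_{ji}$, in each $Q_j$ and in $U$. Call such a count \emph{typical} if it is within $m^{2/3}$ of its mean. By Chebyshev's inequality, all counts are typical with probability $1-o(1)$. Since $c_j+a_j-e_j=a_jY_j$, typical counts satisfy
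\begin{align}
&\#\{\text{present in }D_{ji}\}\le|P_{ji}|,\label{t1}\\
&0\le|F_{ji}|+\#\{\text{redundant in }D_{ji}\}-\#\{\text{holes in }P_{ji}\}\le O(\delta m),\label{t2}\\
&0\le|Z_j|-\#\{\text{holes in }Q_j\}\le2m.\label{t3}
\end{align}

In that case we define the \emph{reference matching} as follows. The kept decoys are matched into $U$. The vertices of blocks and pools that are not holes are matched to their leaves. The holes of $P_{ji}$ are matched to vertices of $F_{ji}$ and to redundant decoys of $D_{ji}$. The holes of $Q_j$ are matched to $Z_j$.

This matching covers all blocks and pools, and $(\Phi-o(1))Mm$ vertices of $U$. As $\sum_j(a_j+c_j)=\Phi+\Gamma$, we obtain
\begin{equation}\label{offbig}
\OFF\ge(2\Phi+\Gamma-o(1))\,Mm .
\end{equation}
It leaves only $O(m)$ present left vertices unmatched. These are the $kM$ excesses in (\ref{t2}), the $k$ excesses in (\ref{t3}), and the $O(\delta Mm)$ present leaves on $U$; recall that $\delta M=1$.

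\subsubsection{The decisions of the heuristic}

We claim that, as long as the numbers of decoys seen so far respect (\ref{t1}), the heuristic matches every present decoy of $D_{ji}$ into $P_{ji}$.

Assume that this has held up to a stage consisting of decoys of $D_{ji}$, and condition on the history including that stage. Let $S$ be the free set and $T$ the chosen set. The set $S$ contains $U$ and all later blocks and pools. The block $P_{ji}$ has enough free vertices for the current decoys, so all of them are matched. Note that $|T|=O(m)$.

Suppose that some decoy is matched to $v\in U\cup Q_j$. Then there is a free vertex $r\in P_{ji}\sm T$, which that decoy could use instead. Put $S'=(S\sm T)\cup\{v\}$, and let $X$ be the random set of later present vertices. By (\ref{price}), the optimality of $T$ implies
\begin{equation}\label{compare}
\pr[\,v\text{ is inessential for }(X,S')\,]\ge\pr[\,r\text{ is inessential for }(X,S')\,].
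\end{equation}
We show that this is false.

Let $\mathcal T$ be the event that all hole counts, and the counts of all sets $D_{j'i'}$ that come after $D_{ji}$, are typical. It depends only on later stages, so it still has probability $1-o(1)$ under the conditioning. On $\mathcal T$, the part of the reference matching that uses left vertices coming after $F_{ji}$ can be constructed, and it leaves only $O(m)$ of the present ones unmatched.

\emph{The vertex $v$.} If $v\in Q_j$, then by (E2) it can be inessential only if it is a hole. This has probability $\eps^2$.

Let now $v\in U$, and suppose that $\mathcal T$ holds. Let $\Lambda$ consist of all blocks and pools of levels above $j$, together with the vertices of each copy that are essential for that copy's pair $(B_{>j},U^0)$. The reference matching covers $\Lambda$ with leaves and with vertices of levels above $j$. None of these has a neighbor outside $\Lambda$. For the decoys among them this follows from (E3), since each is redundant or matched to an essential vertex of its copy. For the other vertices it is clear from the construction.

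By (E2), every vertex of $\Lambda$ is essential for $(X,R)$. By (E1), those in $S'$ are essential for $(X,S')$. So on $\mathcal T$ the vertex $v$ can be inessential only if it is a hole and is inessential in its own copy. These two events are independent. For small $\eps$ we therefore have, in both cases,
\begin{equation}\label{vbound}
\pr[\,v\text{ is inessential}\,]\le(1-\delta)Y_j+o(1).
\end{equation}

\emph{The vertex $r$.} The only vertices of $Q_j$ missing from $S'$ were taken by $Z_j$, by the sets $F_{ji'}$ or by $T$. Hence
\[
|Q_j\cap S'|\ge2\eps Mm-O(\eps^2Mm)-O(m)\ge\eps Mm .
\]
Let $\mathcal H$ be the set of holes in $Q_j\cap S'$. The leaves are independent of the history, so with probability $1-o(1)$
\begin{equation}\label{holes}
|\mathcal H|\ge\tfrac12\eps^3Mm=\frac m{2\eps}.
\end{equation}

On $\mathcal T$, keep those edges of the reference matching whose left end comes after $F_{ji}$ and whose right end lies in $S'$. They avoid $\mathcal H$, because $Z_j$ is in the past. They cover all vertices of $X$ that have a neighbor in $S'$, with $O(m)$ exceptions: the vertices of $D_{ji}\cup F_{ji}$, those whose partner lies in $T$, and those unmatched from the start. Therefore
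\[
\nu(X,S')-\nu(X,S'\sm\mathcal H)=O(m).
\]
For small $\eps$ this is less than the bound in (\ref{holes}). By (E1), some $q\in\mathcal H$ is inessential.

Suppose in addition that $r$ is a hole, and take a maximum matching that misses $q$. If it covers $r$, the partner of $r$ lies in $D_{ji}\cup F_{ji}$ and can be moved to $q$. So $r$ is inessential, and
\begin{equation}\label{rbound}
\pr[\,r\text{ is inessential}\,]\ge(1-\delta/2)Y_j-o(1).
\end{equation}

The error terms in (\ref{vbound}) and (\ref{rbound}) are uniform over histories. For large $m$ these bounds contradict (\ref{compare}), which proves the claim.

With probability $1-o(1)$, then, the heuristic matches vertices of $U$ only to their leaves. Counting all blocks and pools as matched, we find
\begin{equation}\label{hsmall}
H\le\sum_{j,i}|P_{ji}|+\sum_j|Q_j|+(\delta+o(1))|U|\le(\Phi+\Gamma+O(\eps))\,Mm .
\end{equation}
Together with (\ref{offbig}), this proves Lemma~\ref{lem:seed}. \qed

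\subsection{Independent stages: the constant is attained}

\begin{theorem}\label{th:upper}
For every $\eta>0$ there is an unweighted matching instance with independent stages on which $H\le(\frac35+\eta)\,\OFF$.
\end{theorem}

\begin{proof}
Write $[j]=\{1,\dots,j\}$. Let $U^0=[1]\times[2]\times\dots\times[k]$ and $n=k!$. For each $s\in[j]$, stage $j$ has a group of $n/k$ left vertices joined to $\{u:u_j=s\}$. Exactly one group is present, with a uniformly random index $\xi_j\in[j]$.

The sets
\[
V_j=\{u:\ u_j=\xi_j\text{ and }u_i\ne\xi_i\text{ for all }i>j\}
\]
partition $U^0$, and $|V_j|=\frac nj\prod_{i=j+1}^k(1-\frac1i)=n/k$. Matching $B_j$ to $V_j$ for every $j$ gives a perfect matching, so $a_j=e_j=n/k$ and (\ref{cond}) holds.

The neighborhood of $B_{>j}$ is $\bigcup_{i>j}V_i$, and by (E2) its vertices are essential. A given $u$ lies outside it with probability $j/k$, so we may take $Y_j=j/k$. Then $\Phi=n$ and $\Gamma=n(k+1)/(2k)$, which gives
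\[
\frac{\Phi+\Gamma}{2\Phi+\Gamma}=\frac{3k+1}{5k+1}.
\]
Apply Lemma~\ref{lem:seed} with $k$ large.
\end{proof}

Independence between stages cannot be dropped from Theorem~\ref{th:lower}, even if (\ref{heur}) uses conditional expectations. Let $I_1$ be a single edge. Let $I_K$ consist of $K$ copies of $I_{K-1}$, each with $s$ right vertices, preceded by a stage of $s$ vertices joined to all right vertices. In one randomly chosen copy all left vertices are absent. The first copy is chosen with probability slightly above $1/K$, and the others are equally likely.

Every realization has a perfect matching, so $f_2$ is additive and the heuristic begins by filling the first copy. From stage 2 onwards the empty copy is known, and the others evolve separately. As the bias vanishes, the ratio $\rho_K=H/\OFF$ satisfies $\rho_K=1/K+(1-1/K)^2\rho_{K-1}$. This gives $\rho_K=(K+1)/(2K)$, which tends to $1/2$.

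\subsection{Independent vertices: comparison with other algorithms}

\begin{theorem}\label{th:bern}
Among Bernoulli matching instances with one left vertex per stage,
\begin{itemize}
\item[(a)] for every $\eta>0$ there is one with $H\le(\frac23+\eta)\,\OPT$;
\item[(b)] there is one with $H\le0.629\,\OFF<(1-1/e)\,\OFF$.
\end{itemize}
\end{theorem}

\subsubsection{Comparison with the multi-stage optimum}

For (a), take as seed a single edge whose left end is always present. Then $a_1=e_1=Y_1=c_1=1$, and (\ref{hsmall}) gives $H\le(2+O(\eps))Mm$. A simple strategy ignores $Z_1$, matches the decoys to $U$, fills each $P_{1i}$ from $F_{1i}$, and keeps $Q_1$ for its leaves. It earns at least $(3-\eps^2)Mm$, which proves (a).

\subsubsection{Comparison with {\sc Ranking}}

For (b) we need a Bernoulli seed with $\Gamma/\Phi$ small. We let the degrees of its left vertices increase as one goes back in time, an idea borrowed from growth codes \cite{KMFR}.

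Let $U^0=[n]$ and $\lambda^*=\frac56\ln2$, and fix an integer $J$. In this paragraph and the following ones, limits refer to $n\to\infty$. The seed has $J+2$ stages. The last stage has, for each $u$, a vertex joined only to $u$ and present with probability $1/5$. If it is present, we say that $u$ is marked. Each of the $J$ middle stages has, for each pair $\{u,u'\}$, a vertex joined to $u$ and $u'$ and present with probability $2\lambda^*/(Jn)$. We regard it as an edge on $U^0$. The first stage is specified below.

The last $s$ middle stages form an Erd\H os--R\'enyi multigraph with about $\lambda_sn$ edges, where $\lambda_s=s\lambda^*/J$. Consider matchings of $U^0$ to these edges and to the marks. A component containing a mark or a cycle can be covered entirely. In an unmarked tree, all vertices but one can be covered, and the exception can be any vertex. The inessential vertices are thus those of the unmarked trees, and a maximum matching misses one vertex in each such tree.

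At edge density $\lambda$, the graph converges locally in probability to the Galton--Watson tree with offspring law Poisson$(2\lambda)$ \cite{Hof}. A component of size $t$ is unmarked with probability $(4/5)^t$, so large components are negligible. Hence a given vertex is inessential with limiting probability $Y(\lambda)$, the unique root in $(0,1)$ of
\begin{equation}\label{fixed}
Y=\tfrac45\,e^{-2\lambda(1-Y)} .
\end{equation}
It decreases from $Y(0)=4/5$ to $Y(\lambda^*)=2/5$.

An edge lies in an unmarked tree with limiting probability $Y^2$. Counting vertices minus edges, the number of unmarked trees divided by $n$ converges in probability to
\begin{equation}
\Delta(\lambda)=Y-\lambda Y^2 .
\end{equation}
Differentiating (\ref{fixed}) gives $(1-2\lambda Y)Y'=-2Y(1-Y)$, and so $-\Delta'=1-(1-Y)^2$.

The first stage consists of $\lfloor\Delta(\lambda^*)n\rfloor$ vertices, always present and joined to all of $U^0$. It follows that $\Phi=n-o(n)$. For $Y_j$ we take the exact probability of being inessential, which is the same for all $u$. The parameters have the following limits.
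\begin{center}
\begin{tabular}{l c c c}
\hline\hline
stage & $a_j/n$ & $e_j/n$ & $Y_j$\\
\hline
first & $\Delta(\lambda^*)$ & $\Delta(\lambda^*)$ & $2/5$\\
middle, followed by $s$ middle stages\quad & $\lambda^*/J$ & \quad$\Delta(\lambda_s)-\Delta(\lambda_{s+1})$\quad & $Y(\lambda_s)$\\
last & $1/5$ & $1/5$ & $1$\\
\hline\hline
\end{tabular}
\end{center}
On $[0,\lambda^*]$ we have $-\Delta'\ge0.64$ and $1-Y\le0.6$. Thus every $c_j/n$ has a positive limit, and (\ref{cond}) holds for large $n$. Letting $n\to\infty$ and then $J\to\infty$,
\[
\frac\Gamma\Phi\to\frac15+\int_0^{\lambda^*}Y\,d\lambda+\frac25\Delta(\lambda^*).
\]

With $z=1-Y$, equation (\ref{fixed}) reads $\lambda=\frac1{2z}\ln\frac{4/5}{1-z}$. Integration by parts gives
\[
\int_0^{\lambda^*}Y\,d\lambda=\frac25\lambda^*+\int_{1/5}^{3/5}\lambda\,dz
=\frac25\lambda^*+\frac12\Big[\mathrm{Li}_2(\tfrac35)-\mathrm{Li}_2(\tfrac15)-\ln\tfrac54\,\ln3\Big],
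\]
where $\mathrm{Li}_2(x)=\sum_{t\ge1}x^t/t^2$. To five decimals, $\lambda^*=0.57762$, $\mathrm{Li}_2(3/5)=0.72759$, $\mathrm{Li}_2(1/5)=0.21100$ and $\ln\frac54\ln3=0.24515$. The integral is therefore below $0.3668$, and $\frac25\Delta(\lambda^*)<0.1231$.

So $\Gamma/\Phi<0.69$ for suitable $J$ and $n$. Since $1.69/2.69<0.629$, Lemma~\ref{lem:seed} proves (b). \qed

\medskip
These instances contain vertices that are always present. One may lower their probabilities slightly below one, as Ref.~\cite{ABRZ} requires after the first stage. The heuristic makes finitely many comparisons, and the strict ones stay strict. Our bounds hold for every way of breaking the remaining ties, so they persist.

\section{Conclusion}

We have found the worst case of the repeated two-stage heuristic with an exact solver. For independent sets it is the fraction $(2-p)^{-(K-2)}$ of the multi-stage optimum. For unweighted matching with arbitrarily many independent stages it is the fraction $3/5$ of the offline optimum. Solving the two-stage problems more accurately therefore cannot give better guarantees. On the examples above, algorithms that use much less information do better.

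The examples contain many short cycles, and those for matching use a large number of stages with different laws. They do not contradict the good results reported in Ref.~\cite{ABRZ} on random graphs, and they say nothing about identically distributed arrivals. Two constants remain undetermined for Bernoulli matching instances: the worst ratio to the offline optimum lies in $[0.6,\,0.629]$, and the worst ratio to the multi-stage optimum lies in $[3/5,\,2/3]$.

\end{document}
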